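# TIGHT WORD-LENGTH BOUNDS FOR ROUNDOFF-ERROR-FREE FACTORIZATION OF BOUNDED, WELL-CONDITIONED POSITIVE DEFINITE MATRICES UNDER INTEGER REFORMULATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roundoff-error-free (REF) factorizations solve integer linear systems without computing greatest common divisors. This paper asks how far preprocessing can shorten their entries. A symmetric positive definite (SPD) integer matrix $A$ may be replaced by any SPD integer matrix $B$, of any order, such that $A^{-1}=C^TB^{-1}C$ for an integer matrix $C$. This covers symmetric reordering, integer changes of variables, and auxiliary unknowns. When the eigenvalues of $A$ lie in a fixed interval $[1/K,K]$, the least attainable word length is $\Theta(1+\log\det A+w)$, where $w$ is the pathwidth of a graph derived from $A$. In particular, there are explicit $n\times n$ matrices with nine nonzeros per row, entries in $\{0,\pm1,3\}$, determinant one, and an equally sparse inverse, whose rational LU factors occupy $O(n)$ bits, while the REF factors of every such $B$ occupy $\Omega(n^2)$ bits. A related family has the same gap under all row and column permutations. The bounds are asymptotic and concern REF factors from which no common divisors have been removed.

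**Key words.** exact linear solutions, integer-preserving Gaussian elimination, sparse IPGE word length, lower bounds, pathwidth, unimodular lattices

**AMS subject classifications.** 15A23, 65F05, 65F50, 11H55, 68Q17

## 1. Introduction

The cost of an exact factorization depends both on how many entries it computes and on how long they are. Integer-preserving Gaussian elimination (IPGE) controls the length without greatest common divisors, because every entry it stores is a minor of the input [1, 3]. It underlies the REF LU and Cholesky factorizations [4] and the sparse SLIP LU factorization of Lourenco, Escobedo, Moreno-Centeno, and Davis [13]. For an $n\times n$ matrix with entries at most $\sigma$ in magnitude and at most $\gamma$ nonzeros per row, those authors bound the word length by $\lceil n\log(\sigma\sqrt\gamma)\rceil$. For SPD matrices they obtain $\lceil n\log\sigma\rceil$. They leave open how pivots should be chosen for IPGE.

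The matrix $\sigma I$ attains these bounds, but only because its determinant, the last pivot, is large. The substantive question is whether long *intermediate* pivots can be avoided. One might reorder the matrix, change variables as in lattice reduction, or enlarge the system. The question also bears on the comparison with rational arithmetic. In the experiments of [13], SLIP LU was faster on average, yet rational LU won by a factor above 100 on several instances.

Earlier work on fraction-free elimination compares pivoting rules experimentally [14] and predicts common divisors in the factors, for example from the Smith normal form [15]. For the floating point growth factor, Shah and Urschel [17] show that some row permutation always gives polynomial growth. The examples below show that REF pivots have no such property, even when the determinant is one.

The closest lower bounds come from lattice theory. After an integer change of variables, the pivots of an SPD matrix are determinants of sublattices, and their normalized minima are the Rankin invariants. Probabilistic arguments give lattices with large Rankin invariants [6, 7], as large as $n^{\Omega(n)}$, but they do not provide sparse Gram matrices with bounded entries. Bounds on trellis complexity [5, 18] concern related quantities. They are driven by the coding gain, which is at most 3 in the main example here. We know of no earlier exponential lower bound on the Rankin invariants of unimodular lattices with bounded, sparse Gram matrices.

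This paper has three results. First, for SPD integer matrices with eigenvalues in a fixed interval $[1/K,K]$, it determines the best word length over all positive definite integer reformulations, up to a factor depending on $K$. Second, it constructs sparse matrices of determinant one for which the $k$th pivot has $\Omega(\min(k,n-k))$ bits after every nonsingular integer congruence. Third, it gives related matrices on which SLIP LU needs word length $\Omega(n\log\sigma)$ under all row and column permutations. The main tool is a rounding lemma: a short pivot forces the partial elimination operator to differ from an integer matrix by a bounded matrix of low rank.

Section 2 fixes definitions. Section 3 determines the optimal word length. Section 4 gives the examples, and section 5 discusses the scope of the results. Two supporting lemmas are proved in the appendices.

## 2. Preliminaries

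Subsection 2.1 recalls the REF factors, subsection 2.2 defines the allowed preprocessing, and subsection 2.3 introduces the graph that governs the answer.

Logarithms are to base 2. For an SPD integer matrix $A$, we write $\sigma$ for its largest entry, $\lambda_{\min}$ and $\lambda_{\max}$ for its extreme eigenvalues, and $\kappa=\lambda_{\max}/\lambda_{\min}$. We put $\langle x,y\rangle=x^TAy$ and $\|x\|_A^2=\langle x,x\rangle$. Orthogonality refers to this inner product. The determinant of a sublattice of $\mathbb Z^n$ is the Gram determinant of any of its bases, and is therefore a positive integer.

**2.1. REF factors.** Let $B$ be an integer matrix of order $N$ with nonzero leading principal minors $\rho^1,\dots,\rho^N$, and set $\rho^0=1$. As in [13], these minors are called the pivots, and their superscripts are indices. The REF LU factorization is

$$B=LDU,\qquad D=\operatorname{diag}(\rho^0\rho^1,\dots,\rho^{N-1}\rho^N)^{-1}.$$

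Here $l_{k,k}=u_{k,k}=\rho^k$ and $l_{j,k}=\rho^k\mu_{j,k}$, where $\mu_{j,k}$ is the multiplier of ordinary Gaussian elimination. The entries of $L$ and $U$ are minors of $B$. If $B$ is SPD, then $U=L^T$ [4].

The *word length* $\beta(B)$ is one plus the logarithm of the largest magnitude of an entry of $L$ or $U$. The *size* of a factorization is the total number of bits in the nonzero values of its triangular factors.

**2.2. Integer reformulations.**

DEFINITION 2.1. An *integer reformulation* of an SPD matrix $A\in\mathbb Z^{n\times n}$ is a pair $B\in\mathbb Z^{N\times N}$, $C\in\mathbb Z^{N\times n}$ such that $B$ is SPD and

$$A^{-1}=C^TB^{-1}C. \tag{1}$$

The minimum of $\beta(B)$ over all integer reformulations, of all orders $N$, is denoted $\beta^*(A)$.

Equation (1) says that $Ax=b$ can be solved by solving $By=Cb$ and returning $x=C^Ty$. The following operations, and their compositions, are integer reformulations.

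1. Take $B=T^TAT$ and $C=T^T$ for a nonsingular integer matrix $T$. This includes symmetric permutations, integer scalings, and lattice basis reduction.
2. Take any SPD integer matrix $B$ that has $A$ as a Schur complement. Then $A^{-1}$ is a principal submatrix of $B^{-1}$.
3. If $\det A=1$, take any SPD integer matrix $B$ that has $A$ as a principal submatrix. Writing $A=E^TBE$, use $C=BEA^{-1}$.

Nothing is charged for finding $B$ and $C$ or for applying $C$.

**2.3. Split graphs and pathwidth.** Order the vertices of a graph. The *front* of an initial segment consists of the later vertices that have a neighbor in the segment. The minimum over all orderings of the largest front size equals the *pathwidth* [9], and we use this as the definition.

The usual graph $G(A)$, with an edge $ij$ when $i\ne j$ and $a_{i,j}\ne0$, cannot determine $\beta^*(A)$. For example, $A=T^TT$ with $T$ unimodular may have a complicated graph, although a change of variables turns it into $I$. We therefore first break the unit vectors into indecomposable parts.

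DEFINITION 2.2. A *splitting* of $e_j$ is a list of nonzero integer vectors with sum $e_j$. Its *cost* is the sum of their squared $A$-norms. For each $j$, choose a splitting of least cost and, among those, one with the most terms. The terms are called *pieces*, and equal vectors that occur more than once count as different pieces. The resulting *split graph* $H$ has the pieces as vertices, with two pieces adjacent when they are not orthogonal.

The choice is possible because the one-term splitting costs $a_{j,j}$ and every term costs at least one. If all chosen splittings have one term, we call $A$ *unsplit*, and then $H=G(A)$. All results below hold for every admissible choice of splittings.

Every piece $y$ satisfies $1\le\|y\|_A^2\le\sigma$. Moreover,

$$z\in\mathbb Z^n,\quad \langle z,y-z\rangle\ge0\quad\Longrightarrow\quad z\in\{0,y\}, \tag{2}$$

since otherwise replacing $y$ by $z$ and $y-z$ would add a term without raising the cost.

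Graphs of indecomposable vectors come from Kneser's proof that a lattice decomposes uniquely into orthogonal summands [11]. That proof uses the connected components, and section 3 can be read as a quantitative version of it. Pathwidth plays a similar role for linear codes under coordinate permutations [10].

For $K\ge1$, let $\mathcal S_K$ be the set of SPD integer matrices, of all orders, with eigenvalues in $[1/K,K]$. Such a matrix has $\sigma\le K$ and $\kappa\le K^2$. It has at most $K^2$ nonzeros per row, because each row is an integer vector of Euclidean norm at most $K$.

LEMMA 2.3. *Let $A\in\mathcal S_K$, and let $Y$ be the matrix whose columns are the pieces. Then $\|Y\|_2^2\le K^{2K^2+4}$.*

Appendix A gives the proof. It also shows that $H$ can be found by a bounded search around each vertex of $G(A)$. For an unsplit matrix, $Y=I$.

## 3. The optimal word length

This section proves the main theorem. Subsection 3.1 gives the upper bound, subsection 3.2 the rounding lemma, and subsection 3.3 the lower bound.

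THEOREM 3.1. *Let $A$ be an SPD integer matrix, and let $w$ be the pathwidth of a split graph of $A$.*

*(a) There is a unimodular matrix $T$ such that*

$$\beta(T^TAT)\le1+\log\det A+w\log\kappa.$$

*If $A$ is unsplit, a permutation matrix achieves this bound with $\log\sigma$ added.*

*(b) For every $K\ge1$ there is a constant $c_K>0$ such that, if $A\in\mathcal S_K$, then*

$$\beta^*(A)\ge c_K\,(1+\log\det A+w).$$

Thus $\beta^*(A)=\Theta(1+\log\det A+w)$ on $\mathcal S_K$. For an unsplit matrix in this class, an ordering that minimizes the largest front is within a constant factor of the best integer reformulation.

**3.1. Upper bound.**

*Proof of Theorem 3.1(a).* Order the pieces $y_1,y_2,\dots$ so that every front has at most $w$ members. Let $V_t$ be the span of $y_1,\dots,y_t$. Let $V_t'$ be the span of the later pieces that are not on the front of this segment. Then $V_t\perp V_t'$. Put $\Lambda_t=V_t\cap\mathbb Z^n$ and $\Lambda_t'=V_t'\cap\mathbb Z^n$.

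Let $S$ be the set of indices $j$ such that no piece of $e_j$ is on the front, and let $s=n-|S|\le w$. For $j\in S$ we have $e_j\in\Lambda_t\oplus\Lambda_t'$. Extend these unit vectors to a basis of $V_t\oplus V_t'$ by adding at most $s$ pieces that are not on the front. This basis generates a sublattice of finite index in $\Lambda_t\oplus\Lambda_t'$. Each added piece multiplies the Gram determinant by at most $\sigma$. Hence

$$\det\Lambda_t\le\det\Lambda_t\,\det\Lambda_t'\le\sigma^s\det A[S,S].$$

By Jacobi's identity for complementary minors,

$$\det A[S,S]=\det A\cdot\det\big(A^{-1}[S^c,S^c]\big)\le\lambda_{\min}^{-s}\det A.$$

Since $\sigma\le\lambda_{\max}$, it follows that $\det\Lambda_t\le\kappa^w\det A$.

The distinct lattices $\Lambda_t$ form a chain of primitive sublattices containing one member of each rank. There is therefore a unimodular $T$ whose first $k$ columns are a basis of the member of rank $k$, for every $k$. All pivots of $T^TAT$ are at most $\kappa^w\det A$.

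Now apply size reduction [12]: subtract integer multiples of earlier columns of $T$ from later ones until $|\mu_{j,k}|\le1/2$ for all $j>k$. The pivots do not change, and $|l_{j,k}|\le\rho^k/2$. This proves the first assertion.

If $A$ is unsplit, then $T$ can be taken to be a permutation before size reduction. Schur complements of an SPD matrix have entries of magnitude at most $\sigma$, so this permutation gives $|l_{j,k}|\le\sigma\rho^{k-1}$. ∎

**3.2. A rounding lemma.** The usual word-length bounds combine the integrality of minors with Hadamard's inequality. The next lemma uses the same two facts to obtain a lower bound.

LEMMA 3.2. *Let $\Pi=C_1G^{-1}C_2$, where $C_1,G,C_2$ are integer matrices, and let $\rho=|\det G|$. Suppose that $\|\Pi\|_2^2\le\kappa$ with $\kappa\ge1$. Round each entry of $\Pi$ to a nearest integer to obtain $Z$, and put $F=\Pi-Z$. Then*

$$\|Z\|_2\le4\kappa,\qquad\|F\|_2\le5\kappa,\qquad\operatorname{rank}F\le34\kappa\log\rho.$$

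*In particular, the Frobenius norm satisfies $\|F\|_{\mathrm F}^2\le850\kappa^3\log\rho$.*

*Proof. Step 1: the norms.* If $Z_{i,j}\ne0$, then $|\Pi_{i,j}|\ge1/2$, and so $|Z_{i,j}|\le2|\Pi_{i,j}|\le4\Pi_{i,j}^2$. Every absolute row sum and column sum of $Z$ is therefore at most $4\kappa$. This gives $\|Z\|_2\le4\kappa$ and $\|F\|_2\le5\kappa$.

Also, $|F_{i,j}|\le\min(1/2,|\Pi_{i,j}|)$. Thus every row and column of $F$ has squared Euclidean norm at most $\kappa$.

*Step 2: the minors.* For index sets $\mathcal I,\mathcal J$ of equal size,

$$\det\begin{bmatrix}G&C_2[:,\mathcal J]\\ C_1[\mathcal I,:]&Z[\mathcal I,\mathcal J]\end{bmatrix}=\pm\rho\,\det F[\mathcal I,\mathcal J]. \tag{3}$$

The left side is an integer. Every nonzero minor of $F$ therefore has magnitude at least $1/\rho$.

*Step 3: the rank.* Choose a nonsingular submatrix $F[\mathcal I,\mathcal J]$ of largest order $r$ subject to

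$$\|F[\mathcal I,\mathcal J]\|_{\mathrm F}^2\le r/2.$$

The empty submatrix is allowed. Hadamard's inequality and the arithmetic–geometric mean inequality bound the magnitude of its determinant by $2^{-r/2}$. By Step 2, $r\le2\log\rho$.

Delete each row $i\notin\mathcal I$ with $\|F[i,\mathcal J]\|_2^2>1/8$, and each column $j\notin\mathcal J$ with $\|F[\mathcal I,j]\|_2^2>1/8$. By Step 1, at most $8\kappa r$ rows and $8\kappa r$ columns are deleted.

Suppose the remaining matrix has rank greater than $r$. Then the Schur complement of $F[\mathcal I,\mathcal J]$ in it has a nonzero entry. Adjoining the row and column of that entry gives a nonsingular submatrix of order $r+1$ whose squared Frobenius norm is at most

$$\frac r2+\frac18+\frac18+\frac14=\frac{r+1}2.$$

This contradicts the choice of $r$. Hence $\operatorname{rank}F\le(1+16\kappa)r\le34\kappa\log\rho$.

The last assertion follows from $\|F\|_{\mathrm F}^2\le\|F\|_2^2\operatorname{rank}F$. ∎

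**3.3. Lower bound.** Fix an integer reformulation $(B,C)$ of $A$, with pivots $\rho^1,\dots,\rho^N$. We show that each elimination step on $B$ produces a separator of $H$, and then assemble these separators into an ordering.

**3.3.1. From pivots to separators.** Let $B_k$ be the leading $k\times k$ block of $B$, and let $C_k$ consist of the first $k$ rows of $C$. Define

$$\Pi_k=C_k^TB_k^{-1}C_kA,\qquad\Pi_0=0.$$

Write $B=RR^T$ with $R$ real and lower triangular, and let $g_i^T$ be row $i$ of $R^{-1}C$. Triangularity and (1) give

$$\Pi_k=\sum_{i\le k}g_ig_i^TA,\qquad\sum_{i\le N}g_ig_i^T=A^{-1}. \tag{4}$$

Thus $A^{1/2}\Pi_kA^{-1/2}$ is symmetric with eigenvalues in $[0,1]$. It follows that $\Pi_k$ is self-adjoint for $\langle\cdot,\cdot\rangle$ and that $\|\Pi_k\|_2^2\le\kappa$. Equation (4) also gives $\Pi_N=I$ and $\|g_i\|_A\le1$.

None of these bounds depends on $N$ or on the entries of $B$ and $C$. Lemma 3.2, applied with $G=B_k$, yields a decomposition $\Pi_k=Z_k+F_k$. Set

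$$\delta=\frac1{4\sqrt\sigma},\qquad\theta=\lambda_{\max}\|Y\|_2^2.$$

Call a piece $y$ *active* at step $k$ if $\|F_ky\|_A>\delta$. A piece that is not active is called *waiting* if $Z_ky=0$, and *done* if $Z_ky=y$.

LEMMA 3.3. *At each step $k$ the following statements hold.*

*(i) At most $13600\,\sigma\theta\kappa^3\log\rho^k$ pieces are active.*

*(ii) Every other piece is waiting or done.*

*(iii) No edge of $H$ joins a waiting piece to a done piece.*

*Proof.* We omit the subscript $k$. Summing over the pieces gives

$$\sum_y\|Fy\|_A^2\le\lambda_{\max}\|FY\|_{\mathrm F}^2\le\theta\|F\|_{\mathrm F}^2.$$

Each active piece contributes more than $1/(16\sigma)$, so Lemma 3.2 gives (i).

Suppose $y$ is not active, and write $f=Fy$ and $z=Zy=\Pi y-f$. Then

$$\langle z,y-z\rangle=\langle\Pi y,(I-\Pi)y\rangle+\langle(2\Pi-I)y,f\rangle-\|f\|_A^2.$$

Since $\Pi$ is self-adjoint with eigenvalues in $[0,1]$, the first term is nonnegative, and $\|(2\Pi-I)y\|_A\le\sqrt\sigma$. The right side is therefore at least $-1/4-1/16$. The left side is an integer, so it is nonnegative. Now (2) gives (ii).

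If $y$ is waiting and $y'$ is done, then $\|\Pi y\|_A\le\delta$ and $\|(I-\Pi)y'\|_A\le\delta$. Consequently,

$$|\langle y,y'\rangle|=|\langle\Pi y,y'\rangle+\langle y,(I-\Pi)y'\rangle|\le2\delta\sqrt\sigma=\tfrac12.$$

This inner product is an integer, so it vanishes, which proves (iii). ∎

**3.3.2. From separators to an ordering.**

*Proof of Theorem 3.1(b).* Let $a$ be the largest number of active pieces at any step. By (4), the quantity

$$\phi_k(y)=\langle\Pi_ky,y\rangle=\sum_{i\le k}\langle g_i,y\rangle^2$$

is nondecreasing in $k$ and runs from $0$ to $\|y\|_A^2\ge1$. It is at most $1/4$ when $y$ is waiting and at least $3/4$ when $y$ is done. Let $\tau(y)$ be the first $k$ with $\phi_k(y)\ge1/2$. Order the pieces by $\tau$, breaking ties arbitrarily.

We first count ties. Suppose $\tau(y)=k$. Either $y$ is active at step $k-1$ or step $k$, or it passes directly from waiting to done. In the latter case $\langle g_k,y\rangle^2\ge1/2$. Since

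$$\sum_y\langle g_k,y\rangle^2=\|Y^TAg_k\|_2^2\le\theta\|g_k\|_A^2\le\theta,$$

at most $2a+2\theta$ pieces have $\tau(y)=k$.

Next, the integer matrix $Y^TAY$ has norm at most $\theta$. Every vertex of $H$ therefore has degree at most $\theta^2$.

Consider an initial segment whose last piece has $\tau=k$. At step $k$, every piece of the segment is done or active. A piece on its front has $\tau=k$, or is active, or is waiting. In the last case it has an active neighbor, by Lemma 3.3(iii). Hence

$$w\le(2a+2\theta)+a+\theta^2a\le2\theta+13600\,(3+\theta^2)\,\sigma\theta\kappa^3\max_k\log\rho^k.$$

On $\mathcal S_K$, the numbers $\sigma$ and $\kappa$ are bounded in terms of $K$, and so is $\theta$ by Lemma 2.3. Thus $w$ is at most a constant, depending only on $K$, times $\beta(B)$.

Finally, (1) gives

$$\det\begin{bmatrix}B&C\\C^T&0\end{bmatrix}=\pm\frac{\det B}{\det A}.$$

This is a nonzero integer, so $\rho^N\ge\det A$ and $\beta(B)\ge1+\log\det A$. Adding the two bounds proves the theorem. ∎

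## 4. Sparse matrices with unavoidable long pivots

This section shows that the pathwidth term can be linear in $n$ while the determinant term vanishes. Subsection 4.1 gives the construction. Subsections 4.2 and 4.3 treat integer reformulations and unsymmetric pivoting, respectively. Subsection 4.4 compares the results with rational LU.

**4.1. Construction.** Let $\Gamma$ be a cubic graph on $\{1,\dots,m\}$ with the following properties:

- It has no cycle of length at most four.
- Its edges are partitioned into three perfect matchings, viewed as involutions $\pi_1,\pi_2,\pi_3$.
- Every set $X$ of at most $m/2$ vertices has at least $|X|/12$ outgoing edges.

Arbitrarily large explicit graphs of this kind exist. Morgenstern [16] constructs connected cubic graphs, with girth tending to infinity, whose eigenvalues other than $\pm3$ have magnitude at most $2\sqrt2$. Pass to the bipartite double cover if the graph is not bipartite. König's theorem supplies the matchings. The spectral bound on edge expansion [8] gives at least $\frac{3-2\sqrt2}{2}|X|\ge|X|/12$ outgoing edges.

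For $t=1,2,3$, let $S_t$ have entry $1$ at $(v,\pi_tv)$ if $v<\pi_tv$, entry $-1$ there if $v>\pi_tv$, and zeros elsewhere. Then $S_t^T=-S_t$ and $S_t^TS_t=I$. For integers $a_t,b_t$, define

$$W=(a_1I+b_1S_1)(a_2I+b_2S_2)(a_3I+b_3S_3).$$

This matrix satisfies $W^TW=WW^T=\omega I$, where $\omega=\prod_t(a_t^2+b_t^2)$. Given positive integers $p,q$ with $pq=\omega+1$, set $n=2m$ and

$$A=\begin{bmatrix}pI&W\\W^T&qI\end{bmatrix}=\begin{bmatrix}I&0\\W^T/p&I\end{bmatrix}\begin{bmatrix}pI&W\\0&I/p\end{bmatrix}. \tag{5}$$

Thus $A$ is SPD, has determinant one, and has at most nine nonzeros per row. Its rational LU factors have no nonzeros outside its own pattern. Its eigenvalues are the roots of $x^2-(p+q)x+1$, and

$$A^{-1}=\begin{bmatrix}qI&-W\\-W^T&pI\end{bmatrix}.$$

Let $A_\Gamma$ denote the case $a_t=b_t=1$ and $p=q=3$. Its eigenvalues are $3\pm\sqrt8$, so $A_\Gamma\in\mathcal S_6$ and $\kappa<34$. Its inverse is $6I-A_\Gamma$. The associated lattice is an instance of the classical Construction A [2], applied to the ternary self-dual code of the weighing matrix $W$.

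LEMMA 4.1. *The eight matrices $S_1^{\epsilon_1}S_2^{\epsilon_2}S_3^{\epsilon_3}$, with $\epsilon_t\in\{0,1\}$, have pairwise disjoint supports. The matrix $A_\Gamma$ has entries in $\{0,\pm1,3\}$ and is unsplit.*

The proof is in Appendix B. Below, the rows and columns of (5) are indexed by pairs $(i,v)$, where $i\in\{1,2\}$ is the block and $v$ is a vertex of $\Gamma$.

**4.2. All integer reformulations.** In its natural order, $A_\Gamma$ has pivots $\rho^k=3^{\min(k,n-k)}$. The next theorem shows that no integer congruence shortens any one of them by more than a constant factor.

THEOREM 4.2. *There is an absolute constant $c>0$ with the following properties.*

*(a) For every nonsingular integer matrix $T$ and every $k$, the $k$th pivot of $T^TA_\Gamma T$ is at least $2^{c\min(k,n-k)}$.*

*(b) Every integer reformulation of $A_\Gamma$ has at least $n/2$ pivots that are each at least $2^{cn/4}$.*

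*Proof.* Fix a reformulation and a step $k$, and use the notation of subsection 3.3. By Lemma 4.1 the pieces are the unit vectors. Let $\mathcal A$, $\mathcal W$, and $\mathcal D$ be the sets of active, waiting, and done indices. Since $\sigma=3$, $\theta<6$, and $\kappa<34$, all implied constants below are absolute. Lemma 3.3 gives $|\mathcal A|=O(\log\rho^k)$.

Put $t_k=\operatorname{tr}\Pi_k$. The diagonal entries of $Z_k$ equal $1$ on $\mathcal D$ and $0$ on $\mathcal W$, and they have magnitude at most $4\kappa$ on $\mathcal A$. Lemma 3.2 therefore gives

$$\big|t_k-|\mathcal D|\big|\le4\kappa|\mathcal A|+\|F_k\|_2\operatorname{rank}F_k=O(\log\rho^k). \tag{6}$$

By Lemma 4.1, the indices $(1,u)$ and $(2,v)$ are adjacent in $G(A_\Gamma)$ whenever $u=v$ or $uv$ is an edge of $\Gamma$. Let $X$ be the set of vertices of $\Gamma$ with both copies done, and let $X'$ be the set with both copies waiting.

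By Lemma 3.3(iii), every other vertex has an active copy, and no edge of $\Gamma$ joins $X$ to $X'$. The smaller of these two sets thus has at most $3|\mathcal A|$ outgoing edges. By expansion, it has at most $36|\mathcal A|$ vertices. It follows that

$$\min(|\mathcal D|,n-|\mathcal D|)\le74|\mathcal A|.$$

Together with (6), this gives an absolute $c>0$ such that

$$\log\rho^k\ge c\min(t_k,n-t_k). \tag{7}$$

By (4), we have $t_0=0$, $t_N=n$, and $t_k-t_{k-1}=\|g_k\|_A^2\in[0,1]$. If $N=n$, this forces $t_k=k$, and (7) proves (a).

In general, each interval $(i-1,i]$ with $1\le i\le n$ contains some $t_k$. Since $4$ divides $n$, at least $n/2$ steps have $t_k\in(n/4,3n/4]$. Now (7) proves (b). ∎

Any $k$ independent integer vectors are the first columns of some nonsingular integer matrix. Part (a) therefore also says that the $k$th Rankin invariant of this explicit unimodular lattice is $2^{\Theta(\min(k,n-k))}$ for every $k$.

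**4.3. All row and column permutations.** SLIP LU may choose pivots off the diagonal, which Definition 2.1 does not cover. Different parameters in (5) handle this case and also recover the factor $\log\sigma$.

THEOREM 4.3. *For every $\Gamma$ as in subsection 4.1 and every integer $e\ge1$, there is a matrix $A_{\Gamma,e}$ of the form (5), with $5^e\le\sigma\le5^{84e}$, in which every nonzero minor of order $k\le n/4$ has magnitude at least $5^{ek/36}$.*

*Consequently, for all permutation matrices $P,Q$ for which it exists, the REF LU factorization of $PA_{\Gamma,e}Q$ has word length $\Omega(n\log\sigma)$ and size $\Omega(n^2\log\sigma)$.*

*Proof. Step 1: the parameters.* Let $(r_0,r_1,r_2,r_3)=(5^e,13^e,17^e,29^e)$ and $p=r_0r_1r_2r_3<5^{7e}$. The four primes are congruent to $1$ modulo $4$, so there are integers $\iota_s$ with $\iota_s^2\equiv-1\pmod{r_s^2}$. By the Chinese remainder theorem, choose $0\le a_t,b_t<p^2$ such that, modulo $r_s^2$,

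$$(a_t,b_t)\equiv\begin{cases}(0,\iota_s)&\text{if }s=t,\\(\iota_s,0)&\text{if }s\ne t.\end{cases}$$

Each $a_t^2+b_t^2$ is congruent to $-1$ modulo $p^2$, and hence so is $\omega$. Thus $q=(\omega+1)/p$ is a multiple of $p$, and $q\le8p^{11}$. By Lemma 4.1, the entries of $W$ have magnitude below $p^6$. Therefore $p\le\sigma\le p^{12}$, which gives the stated range for $\sigma$.

*Step 2: divisibility.* Put $S_0=I$, and let $\pi_0$ be the identity. Modulo $r_s$, we have $p\equiv q\equiv0$ and $W\equiv\iota_s^3S_s$. Every entry of column $(i,v)$ is therefore divisible by $r_s$, except the entry in row

$$\psi_s(i,v)=(3-i,\pi_sv).$$

Consider a $k\times k$ submatrix with rows $\mathcal I$ and columns $\mathcal J$, and let

$$z_s=|\psi_s\mathcal J\setminus\mathcal I|=|\mathcal I\setminus\psi_s\mathcal J|.$$

The submatrix has $z_s$ columns divisible by $r_s$. Since the $r_s$ are pairwise coprime, its determinant is divisible by $\prod_sr_s^{z_s}$.

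*Step 3: expansion.* For $i=1,2$, let $J_i=\{v:(i,v)\in\mathcal J\}$. For $s=1,2,3$,

$$|\pi_sJ_1\setminus J_1|+|\pi_sJ_2\setminus J_2|=|\psi_s\mathcal J\setminus\psi_0\mathcal J|\le z_s+z_0.$$

Summed over $s$, the left side counts the edges leaving $J_1$ and those leaving $J_2$. If $k\le n/4=m/2$, this count is at least $k/12$. Hence $z_0+z_1+z_2+z_3\ge k/36$, and Step 2 gives the bound on the minor.

Up to sign, the $k$th pivot of $PA_{\Gamma,e}Q$ is a nonzero minor of order $k$. Taking $k=n/4$ bounds the word length, and summing over $k\le n/4$ bounds the size. ∎

**4.4. Comparison with rational LU.** A single family resists both kinds of preprocessing.

COROLLARY 4.4. *For infinitely many $n$, there is an explicit SPD integer matrix of order $n$ and determinant one with the following properties.*

*(a) The matrix and its inverse have bounded entries and at most nine nonzeros per row.*

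*(b) Its rational LU factors have size $O(n)$.*

*(c) Its REF factors have word length $\Omega(n)$ and size $\Omega(n^2)$ after any integer reformulation. The same holds after any row and column permutations of the original matrix for which the factorization exists.*

*Proof.* Take the block diagonal matrix with blocks $A_\Gamma$ and $A_{\Gamma,1}$. Parts (a) and (b) follow from subsection 4.1.

Given a reformulation $(B,C)$, keep only the columns of $C$ that belong to the first block. The result is a reformulation of $A_\Gamma$ with the same $B$, so Theorem 4.2(b) applies.

Under row and column permutations, a nonsingular leading submatrix uses equally many rows and columns of the second block. This number grows by at most one per step, so it takes every possible value. The corresponding pivot is a nonzero integer multiple of a minor of $A_{\Gamma,1}$ of that order, and Theorem 4.3 applies. ∎

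Both bounds in (c) are attained in the natural order, where the factors have $O(n)$ nonzeros of $O(n)$ bits each.

## 5. Conclusion

For SPD integer matrices with eigenvalues in a fixed interval $[1/K,K]$, the best REF word length is determined, up to a constant factor, by the determinant and the pathwidth of the split graph. The bounds of [13] can therefore be improved greatly when both quantities are small. In general their order cannot be improved, even for sparse matrices with determinant one and a sparse inverse. On such matrices, forgoing greatest common divisors can cost a factor of order $n$ in storage, and neither ordering nor integer reformulation removes that cost.

The results have three limits. First, the constants are not optimized. The proof of Theorem 4.2 gives only $c=10^{-13}$, so it makes no prediction at practical dimensions. Second, the bounds do not apply once common divisors are removed, as (5) shows. Third, reformulations must be of the symmetric, definite kind in Definition 2.1. Some such restriction is necessary, since multiplying $A_\Gamma$ on one side by its integer inverse gives $I$.

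Two questions remain open here. One is the correct dependence of $c_K$ on $K$. The other is whether the factor $\log\sigma$ in Theorem 4.3 can be forced under all integer reformulations when $\sigma\le n$.

## Appendix A. Proof of Lemma 2.3

We show that $\|Y\|_2^2\le K^{2K^2+4}$ for $A\in\mathcal S_K$.

*Proof.* Let $y_1,\dots,y_r$ be the chosen splitting of $e_j$. Its cost is at most $a_{j,j}\le K$. Since the pieces are integral,

$$\sum_i\|y_i\|_1\le\sum_i\|y_i\|_2^2\le K\sum_i\|y_i\|_A^2\le K^2. \tag{8}$$

The union $S$ of their supports thus has at most $K^2$ elements, and it contains $j$.

Let $S_0$ be the component of $j$ in the subgraph of $G(A)$ induced by $S$. Restrict every $y_i$ to $S_0$ and discard zero vectors. The result is again a splitting of $e_j$. Vectors supported on $S_0$ are orthogonal to vectors supported on $S\setminus S_0$, so the cost would strictly decrease if $S\ne S_0$. Hence $S=S_0$, and every index in $S$ is within distance $K^2$ of $j$.

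Each row of $A$ has at most $K^2$ nonzeros, including the diagonal. A ball of radius $K^2$ in $G(A)$ therefore has at most $K^{2K^2}$ vertices, and a given index occurs in at most that many splittings.

By (8), the absolute column sums of $Y$ are at most $K^2$, and its absolute row sums are at most $K^{2K^2+2}$. The inequality $\|Y\|_2^2\le\|Y\|_1\|Y\|_\infty$ completes the proof. ∎

## Appendix B. Proof of Lemma 4.1

We show that the eight terms of $W$ have disjoint supports and that $A_\Gamma$ is unsplit.

*Proof.* Row $v$ of $S_1^{\epsilon_1}S_2^{\epsilon_2}S_3^{\epsilon_3}$ has a single nonzero. Its column is the endpoint of the walk from $v$ that uses the selected matchings in increasing order.

Suppose two different selections reach the same endpoint. The symmetric difference of the two edge sets is nonempty and has even degree at every vertex, so it contains a cycle. If both walks use the first matching, they share their first edge. If both use the third, they share their last edge. The symmetric difference therefore has at most $1+2+1=4$ edges, contrary to the girth of $\Gamma$.

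Thus the supports are disjoint. For $A_\Gamma$, every row and column of $W$ has exactly eight nonzeros, all equal to $\pm1$.

Next let $x=(x_1,x_2)$ be integral, and put $u=3x_1+Wx_2$. Since $W^TW=8I$,

$$3\,x^TA_\Gamma x=\|u\|_2^2+\|x_2\|_2^2,\qquad u\equiv Wx_2,\quad x_2\equiv-W^Tu\pmod3.$$

Suppose $x^TA_\Gamma x=1$. Then $u$ and $x_2$ have entries in $\{0,\pm1\}$, with three nonzeros between them. One of the two vectors has at most one nonzero. If it has none, the congruences force the other to vanish. If it has one, they force the other to have eight. Both cases are impossible.

Every nonzero integer vector therefore has squared $A_\Gamma$-norm at least $2$. A splitting of $e_j$ with two or more terms costs at least $4$, whereas the one-term splitting costs $3$. Hence $A_\Gamma$ is unsplit. ∎
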